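# Kernel Density-Based Linear Regression Without a Consistent Initial Estimate

Claude

*Autonomous unpublished manuscript*

*The kernel density-based regression estimate (KDRE) of Yao and Zhao (2013) maximizes a likelihood built from the residuals of a root n consistent initial estimate. We ask what it retains of an initial estimate that is wrong. We assume bounded covariates that put no mass on hyperplanes, and a smooth positive error density with tails lighter than any power, possibly skewed or multimodal. Feed the KDRE back as its own initial estimate, maximizing globally at each pass. Then the slopes attain oracle efficiency after a number of passes that does not depend on n, uniformly over initial slopes in any bounded set. For finite normal mixtures, two passes suffice. If the projections of the covariates have uniformly Hölder densities with a single nondegenerate maximum, the initial error D may be arbitrarily large, and the number of passes needed is of exact order $1+\log(2+D)/\log n$. The intercept keeps its initial error in full, and it drifts to infinity when the error score has nonzero third moment. In particular, the oracle property stated for the KDRE fails for the intercept.*

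**Keywords** Adaptive estimation; Entropy; Initial estimate; Kernel density estimate; Linear regression.

**Mathematics Subject Classification** 62J05; 62G20.

## 1. Introduction

Consider $n$ independent observations from the model

$$y=\alpha_0+x^T\beta_0+\epsilon, \tag{1.1}$$

where $x\in\mathbb R^p$ is independent of $\epsilon$, and $\epsilon$ has mean zero and unknown density $f$. We take $Ex=0$, which only fixes the meaning of $\alpha_0$. The KDRE of Yao and Zhao (2013) has two stages. A kernel density estimate is computed from the residuals of an initial fit. It is then held fixed and used as the likelihood of a second fit. If the initial fit is inconsistent, the second stage uses the wrong likelihood. Can the method recover?

The usual constructions of adaptive estimates (Stone, 1975; Bickel, 1982; Schick, 1993) start from a root $n$ consistent estimate, as does the theory of Yao and Zhao. Robinson (1988) and Cheng (2013) showed that finitely many Newton-type steps can make up for a slower polynomial rate. Dominitz and Sherman (2005) studied iterated semiparametric estimates under an asymptotic contraction hypothesis. Feng et al. (2024) learn a convex loss from initial residuals, which in general gives up some efficiency. The criteria of Wolsztynski et al. (2005) and Yuan and De Gooijer (2007) need no initial estimate, but they define different estimates, in which the density moves with the parameter. We know of no result on the two-stage method started from an inconsistent value.

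We study the KDRE with the Gaussian kernel, the leave-one-out criterion and no trimming, and we allow the rule-of-thumb bandwidth. One global maximization is called a *pass*. Under the assumptions on covariates and errors given in the abstract, we prove the following.

1. From any bounded set of initial slopes, a fixed number of passes gives efficient slopes. Neither symmetry nor unimodality is needed.
2. For designs with Hölder continuous projected densities, the iteration recovers from every initial value in $\mathbb R^p$. If these densities have a single nondegenerate maximum, we find the exact order of the number of passes.
3. The initial intercept is never corrected. Once the slopes are root $n$ consistent, each pass adds an explicit bias, which vanishes for symmetric errors.

Two of our ingredients are old. An intercept protects the slopes of an M-estimate against a misspecified loss (see Carroll and Welsh, 1988). Alternating between a density and a parameter cannot increase an entropy criterion (compare Csiszár and Tusnády, 1984). The new step is that, for a design without atoms, the decrease is strict at every wrong slope.

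Section 2 states the results, and Sec. 3 compares them with the simulations of Yao and Zhao. Section 4 is a summary. The conditions and proofs are in the Appendix.

## 2. Iterated Kernel Density Based Regression Estimate

### 2.1. *The Iteration and Its Limit*

Given $(\tilde\alpha,\tilde\beta)$, let $\tilde\epsilon_j=y_j-\tilde\alpha-x_j^T\tilde\beta$. A pass returns any global maximizer $(\hat\alpha,\hat\beta)$ over $\mathbb R^{p+1}$ of

$$\frac1n\sum_{i=1}^n\log\Big\{\frac1n\sum_{j\ne i}K_h(y_i-\alpha-x_i^T\beta-\tilde\epsilon_j)\Big\}. \tag{2.1}$$

Here $K_h$ is the $N(0,h^2)$ density and $h=c_0\hat\sigma n^{-\gamma}$, where $\hat\sigma$ is the standard deviation of the $\tilde\epsilon_j$ and $0<\gamma<1/4$. The rule of thumb has $c_0=1.06$ and $\gamma=1/5$. Starting from $(\alpha^{(0)},\beta^{(0)})$, we write $(\alpha^{(k)},\beta^{(k)})$ for the result of $k$ passes. The residuals and the bandwidth are recomputed before each pass.

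Put $\tilde b=\beta_0-\tilde\beta$, $b=\beta_0-\beta$, $a=\tilde\alpha-\alpha$ and $\theta=(a,b^T)^T$. The argument of $K_h$ in (2.1) equals

$$(\epsilon_i+a+x_i^Tb)-(\epsilon_j+x_j^T\tilde b), \tag{2.2}$$

so we may denote (2.1) by $Q_n(\theta;\tilde b)$. Let $g_b$ be the density of $\epsilon+x^Tb$, and let $H(b)=-\int g_b\log g_b$. The limit of $Q_n$ is

$$Q(\theta;\tilde b)=E\,M_{\tilde b}(a+x^Tb),\qquad M_{\tilde b}(u)=E\log g_{\tilde b}(\epsilon+u).$$

All results use Conditions C1–C3 of the Appendix. Condition C1 requires $x$ to be bounded with no mass on hyperplanes. Condition C2 requires $\log f$ to have bounded second and third derivatives, and $f$ to decay faster than any power. Condition C3 is the bandwidth rule above.

**Proposition 2.1.** *Under C1 and C2,*

$$\Gamma(\tilde b):=\max_uM_{\tilde b}(u)+H(\tilde b)>0\qquad\text{for every }\tilde b\ne0 .$$

*Moreover, $H(b)\le-Q(\theta;\tilde b)$ for all $\theta$. Hence every maximizer of $Q(\cdot\,;\tilde b)$ satisfies $H(b)\le H(\tilde b)-\Gamma(\tilde b)$.*

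Thus no wrong slope is a fixed point of the limiting iteration, even if it is a local minimum of the residual entropy.

### 2.2. *Asymptotic Results for the Slopes*

Let $\psi=-f'/f$, $\mathcal I=E\psi(\epsilon)^2$, $\Sigma=\operatorname{cov}(x)$ and

$$\beta^{\rm or}=\beta_0+\frac1{n\mathcal I}\,\Sigma^{-1}\sum_{i=1}^nx_i\psi(\epsilon_i).$$

This is the linear expansion of the maximum likelihood estimate for known $f$, and $\sqrt n(\beta^{\rm or}-\beta_0)\xrightarrow{d}N\{0,(\mathcal I\Sigma)^{-1}\}$.

We call the iterates *uniformly efficient* over a set of pairs $(\beta^{(0)},k)$ if

$$\sup\sqrt n\,|\beta^{(k)}-\beta^{\rm or}|\xrightarrow{p}0 .$$

The supremum runs over that set, all $\alpha^{(0)}$, and all choices of maximizers. The initial value may therefore depend on the data in any way. Write $D=|\beta^{(0)}-\beta_0|$.

**Theorem 2.1.** *Assume C1–C3. For every $R$ there is an integer $k_0$, not depending on $n$, such that the iterates are uniformly efficient over $D\le R$, $k\ge k_0$. If $\epsilon$ is the sum of a nondegenerate normal variable and an independent variable, in particular if $f$ is a finite normal mixture, then $k_0=2$ works for every $R$.*

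The next result removes the bound on $D$. Condition C4 says that the projections of $x$ have uniformly Hölder densities. Condition C5 says that each of these has a single, uniformly nondegenerate maximum.

**Theorem 2.2.** *Assume C1–C4. There is a constant $C$ such that:*

*(a) The iterates are uniformly efficient over $\beta^{(0)}\in\mathbb R^p$, $k\ge C\log(2+D)$.*

*(b) If C5 also holds, they are uniformly efficient over $\beta^{(0)}\in\mathbb R^p$, $k\ge C\{1+\log(2+D)/\log n\}$.*

*(c) With probability tending to one, $|\beta^{(k)}-\beta_0|\ge1$ for all initial values and all $k\le\log D/(4\log n)$.*

By (b), an initial error that grows like any fixed power of $n$ is removed in a bounded number of passes. By (c), the order in (b) cannot be improved.

We next describe a single pass.

**Theorem 2.3.** *Assume C1–C3 and $\tilde\beta\xrightarrow{p}\beta_0-b_*$. Suppose that $M_{b_*}$ has a unique maximizer $u_*$ and that $M_{b_*}''(u_*)<0$. Then*

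$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,V\Sigma^{-1}),\qquad V=\frac{E\{(\log g_{b_*})'(\epsilon+u_*)^2\}}{M_{b_*}''(u_*)^2}.$$

*Here $V\ge1/\mathcal I$, with equality if and only if $b_*=0$. The hypothesis on $M_{b_*}$ holds for $b_*=0$. It holds for every $b_*$ when $\epsilon$ and $x$ have log-concave densities.*

**Remark 2.1.** A consistent initial slope thus needs no rate at all. In the log-concave case one may even take $\tilde\beta=0$, so that the likelihood is a density estimate of the raw responses, and the slopes are still root $n$ consistent. They are not efficient unless $\beta_0=0$. The two passes in Theorem 2.1 therefore cannot be reduced to one.

**Remark 2.2.** Atoms in the design allow ties. Let $\epsilon$ be normal and let $x=\pm1$ with equal probabilities. Then $M_{\tilde b}$ is even, $M_{\tilde b}(\tilde b)\ge-H(0)-\log2$, and $M_{\tilde b}(0)\to-\infty$ as $\tilde b\to\infty$. For large $\tilde b$ there are maximizers $\pm u\ne0$, and the wrong slope $(a,b)=(0,u)$ maximizes $Q$.

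### 2.3. *The Intercept*

By (2.2), adding a constant to $\tilde\alpha$ adds exactly that constant to $\hat\alpha$, whatever the kernel. Adding $n^{-1/2}$ preserves root $n$ consistency of the initial estimate but shifts the limit law of $\hat\alpha$. Hence Theorem 2.1 of Yao and Zhao (2013) cannot hold as stated when the model has an intercept. The following result gives the actual behavior. Let $\sigma^2=\operatorname{var}(\epsilon)$ and $h_n=c_0\sigma n^{-\gamma}$.

**Theorem 2.4.** *Assume C1–C3 and $\beta^{(0)}-\beta_0=o_p(n^{-1/4})$, with $\alpha^{(0)}$ arbitrary. There is a function $\mu$, depending only on $f$, such that*

$$\sup_{k\ge1}\Big|\frac{\alpha^{(k)}-\alpha^{(0)}}k-\mu(h_n)\Big|=o_p(n^{-1/2}),\qquad \mu(h)=-\frac{E\psi(\epsilon)^3}{4\mathcal I}\,h^2+O(h^3).$$

*If $f$ is symmetric, then $\mu=0$.*

**Remark 2.3.** Start from the least squares estimate (LSE). For symmetric errors, $\sqrt n(\hat\alpha-\alpha_0)$ has limiting variance $\sigma^2$ rather than $1/\mathcal I$. If $E\psi(\epsilon)^3\ne0$, one pass leaves an error of exact order $n^{-2\gamma}$, which is $n^{-2/5}$ for the rule of thumb. In that case, with probability tending to one, $|\alpha^{(k)}|\to\infty$ as $k\to\infty$. The slopes are unaffected, and the intercept should be estimated separately, for example by the mean of $y_i-x_i^T\beta^{(k)}$.

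## 3. Comparison with Published Simulations

We report no new simulations. Yao and Zhao (2013) used one $U(0,1)$ covariate and six error laws. Their Cases 1, 4, 5 and 6 are finite normal mixtures, which satisfy C2. Two passes therefore give an efficient slope from any bounded start in these cases, including the bimodal and skewed ones. Their uniform and $t_3$ errors do not satisfy C2, and their design does not satisfy C4.

Their tables support Theorem 2.4. Let $e$ be the efficiency of the KDRE slope relative to the LSE. The oracle property would give the same relative efficiency $e$ for the intercept. Their intercept is $\alpha_0-\beta_0/2$ in our notation, so for symmetric errors Theorems 2.3 and 2.4 give $4/(1+3/e)$ instead. At $n=600$ the figures are as follows.

| Error law | Reported $e$ | $4/(1+3/e)$ | Reported for the intercept |
|---|---|---|---|
| Case 4, contaminated normal | 1.904 | 1.55 | 1.513 |
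| Case 5, bimodal | 3.358 | 2.11 | 1.918 |

## 4. Summary

Under C1–C3, the iterated KDRE forgets a bounded error in the initial slopes after finitely many passes, and it never forgets the initial intercept. The results concern the global maximizer of (2.1). We do not claim that the EM algorithm finds this maximizer. We also leave open whether two passes suffice for every density satisfying C2, and whether Theorem 2.2 extends to a single uniform covariate.

## Appendix: Proofs

We use the following conditions.

**C1.** The pairs $(x_i,\epsilon_i)$ are i.i.d. The vector $x$ is bounded, has mean zero and is independent of $\epsilon$. Also $P(x^Tv=u)=0$ for all $v\ne0$ and all $u$.

**C2.** The density $f$ is positive, $\log f$ has bounded continuous derivatives of orders 2 and 3, and $|t|^kf(t)\to0$ as $|t|\to\infty$ for every $k$.

**C3.** The kernel is Gaussian, and $h=c_0\hat\sigma n^{-\gamma}$ with $c_0>0$ and $0<\gamma<1/4$.

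**C4.** There are $C$ and $0<\kappa\le1$ such that, for every unit vector $v$, the variable $x^Tv$ has a density $q_v$ with $|q_v(t)-q_v(t')|\le C|t-t'|^\kappa$ on $\mathbb R$.

**C5.** There are $c,C>0$ and points $u_v$ such that $c\min(1,t^2)\le q_v(u_v)-q_v(u_v+t)\le Ct^2$ for all unit $v$ and all $t$.

Condition C4 holds when the bounded vector $x$ has a Hölder density on $\mathbb R^p$. Conditions C4 and C5 both hold for the uniform law on an ellipsoid when $p\ge2$, and for a centered beta law with both parameters above one when $p=1$.

Below, $c$ and $C$ are positive constants that may change from line to line. Probabilities involving suprema are outer probabilities. We write $P_n$ and $P$ for the empirical and true means over $(x,\epsilon)$, with all parameters, including $h$, held fixed.

### A.1 Preliminary Bounds and Proof of Proposition 2.1

Except in Sec. A.4, $\theta$ and $\tilde b$ range over fixed bounded sets, on which the constants may depend. Put

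$$z=(1,x^T)^T,\quad r=\epsilon+z^T\theta,\quad \tilde r=\epsilon+x^T\tilde b,\quad m(t)=E\{zf(t-z^T\theta)\}.$$

Let $g_{\tilde b,h}=g_{\tilde b}*K_h$, with $g_{\tilde b,0}=g_{\tilde b}$, and let $M_{\tilde b,h}(u)=E\log g_{\tilde b,h}(\epsilon+u)$.

*Bounds on densities.* The function $L=1+\log(\|f\|_\infty/f)$ is at least one and has a bounded second derivative. Hence $|L'|\le CL^{1/2}$. It follows that $L(t)\le C(1+t^2)$ and

$$|\log f(t+u)-\log f(t)|\le C\{|u|L(t)^{1/2}+u^2\},\qquad |f^{(k)}|\le CL^{k/2}f\quad(k\le3). \tag{A.1}$$

Let $\Lambda$ denote any function of the form $\exp(CL^{1/2}+Ch^2L)$. Averaging (A.1) gives, for small $h$,

$$f/\Lambda\le g_{\tilde b,h}\le\Lambda f,\qquad |g_{\tilde b,h}^{(k)}|+|m^{(k)}|\le\Lambda f\quad(k\le3). \tag{A.2}$$

For $k\le2$, the bound $\Lambda f$ also applies to the first derivatives of $g_{\tilde b,h}^{(k)}$ and $m^{(k)}$ in $(\theta,\tilde b,h)$.

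For each $0<\nu<1$ we have $\int f^\nu<\infty$, and $\Lambda\le C_\nu f^{-\nu}$ once $h$ is small. Consequently

$$E\Lambda(\epsilon)<\infty,\qquad \int\Lambda\min(f,\tau)\le C_\nu\tau^{1-\nu}\quad(\tau>0). \tag{A.3}$$

In particular, $M_{\tilde b,h}$, $M'_{\tilde b,h}$ and $M''_{\tilde b,h}$ are locally Lipschitz jointly in $(u,\tilde b,h)$. Since $g_{\tilde b}\le\|f\|_\infty$ and $g_{\tilde b}$ vanishes at infinity, $M_{\tilde b}(u)\to-\infty$ as $|u|\to\infty$, uniformly for bounded $\tilde b$. Thus $Q$, $H$ and $\Gamma$ are continuous.

By C1 and compactness,

$$\sup_{|v|=1,\;u}P(|x^Tv-u|\le t)\to0\qquad\text{as }t\to0. \tag{A.4}$$

Hence $\|g_b\|_\infty\to0$ as $|b|\to\infty$. Since $H(b)\ge-\log\|g_b\|_\infty$, the sublevel sets of $H$ are compact.

*Proof of Proposition 2.1.* Write $M=M_{\tilde b}$, $g=g_{\tilde b}$ and $U=x^T\tilde b$. Since $EM(U)=-H(\tilde b)$, we have $\Gamma(\tilde b)\ge0$.

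Suppose that equality holds with $\tilde b\ne0$. Then $M$ attains its maximum at every point of the support of $U$, so $M'=0$ there. By C1 this support has no isolated points, so $M''=0$ there too. But

$$EM''(U)=\int g\,(\log g)''=-\int\frac{g'^2}{g}<0,$$

a contradiction.

Next, $Q(\theta;\tilde b)=\int g_b(t-a)\log g(t)\,dt\le-H(b)$ by Jensen's inequality. Finally, $\max_\theta Q(\theta;\tilde b)=\max_uM(u)$, which gives the last assertion. □

*A good event.* Write $A\preceq B$ if $|A|\le n^{o(1)}B$, where the $o(1)$ is nonrandom and uniform in the parameters.

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a VC class of sets $B$, with probability at least $1-1/n$, every set in the class satisfies

$$|P_nB-PB|\le C\{(PB\log n/n)^{1/2}+\log n/n\}. \tag{A.5}$$

We apply it to the sets $\{\epsilon+x^Tb\in J,\ x^Tv\in J'\}$, for all $b,v\in\mathbb R^p$ and all intervals $J,J'$. In particular, such a set contains at least $1+nPB/2$ observations if $PB\ge C\log n/n$.

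Let $\pi_i=\min[1,1/\{nf(\epsilon_i)\}]$. By (A.3), Markov's inequality and the law of large numbers, the following hold with probability tending to one:

$$\min_if(\epsilon_i)\ge n^{-2},\quad \sum_i\pi_i\preceq1,\quad P_n\epsilon^4\le C,\quad h\asymp(1+|\tilde b|)n^{-\gamma}\ \text{ for all }\tilde b\in\mathbb R^p. \tag{A.6}$$

From now on we work on the event where (A.5) and (A.6) hold, with $n$ large.

On $\{t:f(t)\ge n^{-3}\}$ we have $|t|\preceq1$ and $\Lambda(t)\preceq1$. This set contains all bounded shifts of the $\epsilon_i$, and such shifts change $f(\epsilon_i)$ by a factor $n^{o(1)}$. Also

$$\#\{i:f(\epsilon_i)\le\tau\}\le n\tau\sum_i\pi_i\preceq n\tau\qquad(\tau\ge1/n). \tag{A.7}$$

Let $\zeta$ be a $C^1$ function on a bounded interval $J$. Writing $\zeta$ and the coordinates of $z$ as integrals of indicators, we obtain from (A.5)

$$(P_n-P)\{z\zeta(r)1_J(r)\}\preceq\Big(\sup_J|\zeta|+\int_J|\zeta'|\Big)\Big[\Big\{\frac{P(r\in J)}n\Big\}^{1/2}+\frac1n\Big]. \tag{A.8}$$

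The same bound holds with $\tilde r$ in place of $r$.

### A.2 Three Lemmas

**Lemma A.1.** *Uniformly for bounded $\theta$ and $\tilde b$, we have $Q_n(\theta;\tilde b)=Q(\theta;\tilde b)+o_p(1)$ and*

$$\nabla_\theta Q_n(\theta;\tilde b)=P\{zM'_{\tilde b,h}(z^T\theta)\}+(P_n-P)\xi_{\theta,\tilde b}+o_p(n^{-1/2}),$$

*where*

$$\xi_{\theta,\tilde b}=z\,\frac{g'_{\tilde b}(r)}{g_{\tilde b}(r)}-\frac{m'(\tilde r)}{g_{\tilde b}(\tilde r)}.$$

*Proof.* Let $g=g_{\tilde b,h}$ and $\hat g(t)=P_nK_h(t-\tilde r)$. Let $\hat g_i$ be $\hat g$ with its $i$th term removed. Denote the logarithms of these functions by $\ell$, $\hat\ell$ and $\hat\ell_i$. Then

$$Q_n=\frac1n\sum_i\hat\ell_i(r_i),\qquad \nabla_\theta Q_n=\frac1n\sum_iz_i\hat\ell_i'(r_i).$$

Put $\tau=n^{-3/4}$ and $S=\{f\ge\tau\}$. Let $\omega=\omega_0\{\log(f/\tau)\}$, where $\omega_0$ is smooth and nondecreasing, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$. The first three derivatives of $\omega$ are $\preceq1$.

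Call a term *negligible* if it is $\preceq(nh^2)^{-1}+\tau/h+hn^{-1/2}$. Since $0<\gamma<1/4$, negligible terms are $o(n^{-1/2})$.

*Step 1: the tails.* Let $d_i=\min_{j\ne i}|r_i-\tilde r_j|$. For $d\le1$, the law of $\tilde r$ gives $[r_i-d,r_i+d]$ mass at least $n^{-o(1)}df(\epsilon_i)$. By (A.5) and the trivial bound $d_i\preceq1$, we get $d_i\preceq\pi_i$.

Put $t_j=(r_i-\tilde r_j)/h$, and let $p_j\propto e^{-t_j^2/2}$, $j\ne i$, be weights summing to one. Jensen's inequality gives

$$\exp\Big(\frac12\sum_jp_jt_j^2\Big)\le\sum_jp_je^{t_j^2/2}\le n\exp\{d_i^2/(2h^2)\}.$$

Since $\hat\ell_i'(r_i)=-h^{-1}\sum_jp_jt_j$ and $n^{-1}K_h(d_i)\le\hat g_i(r_i)\le1/h$, it follows that

$$|\hat\ell_i(r_i)|+|\hat\ell_i'(r_i)|\preceq\pi_i/h^2+1/h .$$

By (A.7), the number of $i$ with $\omega(r_i)<1$ is $\preceq n\tau$. Inserting the factors $\omega(r_i)$ in the two sums therefore changes them negligibly.

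*Step 2: the density on $S$.* Fix $t\in S$. Apply (A.8) to $K_h^{(k)}(t-\cdot)$ on each cell $t+[jh,(j+1)h)$, $j\in\mathbb Z$. The first factor in (A.8) is at most $Ch^{-k-1}e^{-j^2/4}$. By (A.1), the mass of the cell is $\preceq hf(t)e^{j^2/4}$. Summing over $j$ gives

$$h^k(\hat g-g)^{(k)}(t)\preceq\{f(t)/(nh)\}^{1/2}\qquad(k\le2).$$

Let $\delta=\hat g/g-1$ and $G=\hat\ell-\ell=\log(1+\delta)$. On $S$ we have $nhf\ge cn^{1/4-\gamma}$, so (A.2) yields

$$h^k(|\delta^{(k)}|+|G^{(k)}|)\preceq(nhf)^{-1/2}\qquad\text{on }S,\quad k\le2. \tag{A.9}$$

Removing one term changes $\hat g$ by at most $1/(nh)$ and $\hat g'$ by at most $1/(nh^2)$. Hence, for $r_i\in S$,

$$|\hat\ell_i-\hat\ell|(r_i)+|\hat\ell_i'-\hat\ell'|(r_i)\preceq\pi_i/h^2 .$$

Up to negligible terms, then, $Q_n=P_n(\omega\hat\ell)(r)$ and $\nabla_\theta Q_n=P_n\{z(\omega\hat\ell')(r)\}$.

By (A.7) and (A.9), $Q_n=P_n\ell(r)+o(1)$. The uniform law of large numbers now proves the first assertion.

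*Step 3: the gradient.* Decompose

$$P_n\{z(\omega\hat\ell')(r)\}=P_n\{z(\omega\ell')(r)\}+(P_n-P)\{z(\omega G')(r)\}+\int\omega mG'=J_1+J_2+J_3 .$$

By (A.7), $J_1$ differs negligibly from $P_n\{z\ell'(r)\}$.

For $J_2$, cover $S$ by $\preceq1/h$ cells of length $h$. On each cell $f$ varies by a bounded factor. By (A.8) and (A.9), each cell contributes

$$\preceq h^{-1}(nhf)^{-1/2}(hf/n)^{1/2}=(nh)^{-1}.$$

So $J_2\preceq(nh^2)^{-1}$ is negligible.

For $J_3$, integrate by parts and use $|G-\delta|\le\delta^2\preceq(nhf)^{-1}$ on $S$. Up to a negligible term,

$$J_3=-\int(\omega m)'\delta=-(P_n-P)(K_h*\varphi_h)(\tilde r),\qquad \varphi_h=(\omega m)'/g_{\tilde b,h}.$$

The function $\varphi_h$ is supported in $S$. By (A.2), $\varphi_h''\preceq1$ and $\varphi_h'-\varphi_0'\preceq h$. Thus $K_h*\varphi_h-\varphi_0$ has total variation $\preceq h$, and by (A.5) its contribution is $\preceq hn^{-1/2}$.

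Also $|\varphi_0-m'/g_{\tilde b}|\le\Lambda1_{\{f\le3\tau\}}$. Evaluated at $\tilde r$, this bound has both empirical and true mean $\preceq\tau$, by (A.7) and (A.3). Hence $J_3=-(P_n-P)(m'/g_{\tilde b})(\tilde r)$ up to a negligible term.

Finally, $z\ell'(r)$ and $\xi_{\theta,\tilde b}$ are Lipschitz in $(\theta,\tilde b,h)$ for small $h$, with a square integrable Lipschitz constant, by (A.2) and (A.3). They therefore form Donsker classes (van der Vaart, 1998, Example 19.7). By asymptotic equicontinuity, we may set $h=0$ in $(P_n-P)\{z\ell'(r)\}$ at a cost of $o_p(n^{-1/2})$. Since $P\{z\ell'(r)\}=P\{zM'_{\tilde b,h}(z^T\theta)\}$, the lemma follows. □

Below, $\hat\theta=(\hat a,\hat b^T)^T$ denotes any global maximizer of $Q_n(\cdot\,;\tilde b)$.

**Lemma A.2.** *For each $R$ there is $R'$ such that, with probability tending to one, $|\hat\theta|\le R'$ for all $|\tilde b|\le R$. Moreover, $Q(\hat\theta;\tilde b)=\max_uM_{\tilde b}(u)+o_p(1)$ uniformly for $|\tilde b|\le R$.*

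*Proof.* By Lemma A.1, $\inf_{|\tilde b|\le R}Q_n(0;\tilde b)\ge-C$ with probability tending to one. By (A.5), $\hat g_i\le g_{\tilde b,h}+o(1)$ uniformly on $\mathbb R$. So $\hat g_i\le C$ everywhere, and for any $c_1>0$ there is $T$ such that $\hat g_i\le c_1$ outside $[-T,T]$.

By (A.4), $P(|r|\le T)\to0$ as $|\theta|\to\infty$. By (A.5), there is $R'$ such that at least half of the $r_i$ lie outside $[-T,T]$ whenever $|\theta|>R'$. For small $c_1$, no such $\theta$ can be a maximizer. The second assertion follows from Lemma A.1. □

**Lemma A.3.** *Suppose that $M_{b_*}$ has a unique maximizer $u_*$, and that $A=-M''_{b_*}(u_*)>0$. For $(\tilde b,h)$ near $(b_*,0)$, let $u(\tilde b,h)$ be the unique zero of $M'_{\tilde b,h}$ near $u_*$. If $\rho_n\to0$, then uniformly for $|\tilde b-b_*|\le\rho_n$,*

$$\hat b=A^{-1}\Sigma^{-1}P_n\{x(\log g_{b_*})'(\epsilon+u_*)\}+o_p(n^{-1/2}). \tag{A.10}$$

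*The hypothesis holds for $b_*=0$. In that case, uniformly,*

$$\hat\beta=\beta^{\rm or}+o_p(n^{-1/2}),\qquad \hat a=u(\tilde b,h)+o_p(n^{-1/2}). \tag{A.11}$$

*Proof.* The unique maximizer of $Q(\cdot\,;b_*)$ is $\theta_*=(u_*,0)$. By Lemma A.2 and continuity, $\hat\theta\to\theta_*$ uniformly in probability.

Put $\theta_h=(u(\tilde b,h),0)$. Then $M'_{\tilde b,h}(z^T\theta_h)=0$ for every $x$. Lemma A.1, Taylor's formula and asymptotic equicontinuity give

$$0=\nabla_\theta Q_n(\hat\theta;\tilde b)=-\{A\operatorname{diag}(1,\Sigma)+o_p(1)\}(\hat\theta-\theta_h)+(P_n-P)\xi_{\theta_*,b_*}+o_p(n^{-1/2}).$$

At $\theta_*$ the last $p$ coordinates of $m$ vanish, because $Ex=0$. This proves (A.10).

For $b_*=0$, Jensen's inequality shows that $u_*=0$ is the unique maximizer, and $A=\mathcal I$. The first coordinate of $\xi_{0,0}$ is $(f'/f)(\epsilon)-(f'/f)(\epsilon)=0$. This proves (A.11). □

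### A.3 Proof of Theorem 2.1

Suppose that $M_{\tilde b}$ has finitely many maximizers for each $\tilde b$ in a compact set $B$. By C1, the continuous function $\max_uM_{\tilde b}(u)-Q(\theta;\tilde b)$ is then positive whenever $b\ne0$ and $\tilde b\in B$. Lemma A.2 and compactness give

$$\sup_{\tilde b\in B}|\hat b|\xrightarrow{p}0. \tag{A.12}$$

For small $\tilde b$, all maximizers of $M_{\tilde b}$ lie near zero, where $M_{\tilde b}''<0$. So (A.12) holds for some ball $B=\{|\tilde b|\le\rho\}$. There is therefore a sequence $\rho_n\to0$ such that, with probability tending to one, a pass maps this ball into the ball of radius $\rho_n$. By (A.11), once an iterate lies in the ball of radius $\rho$, all iterates two or more passes later are uniformly efficient.

It remains to reach that ball. The set $B_R=\{b:H(b)\le\max_{|b'|\le R}H(b')\}$ is compact. By Proposition 2.1, $\Gamma\ge2c_1>0$ on $B_R\cap\{|b|\ge\rho\}$. By Proposition 2.1 and Lemma A.2, with probability tending to one,

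$$H(\hat b)\le-Q(\hat\theta;\tilde b)\le H(\tilde b)-c_1$$

for every $\tilde b$ in that set. The iterates thus stay in $B_R$ until they enter the ball of radius $\rho$. Since $H$ is bounded on $B_R$, they do so within a nonrandom number $k_1$ of passes. Take $k_0=k_1+2$.

If $\epsilon$ has a normal summand, then $M_{\tilde b}$ is the convolution of a normal density with a function of at most quadratic growth. It is real analytic and tends to $-\infty$, so it has finitely many maximizers. Thus (A.12) holds on every ball, and $k_0=2$ works. □

### A.4 Proof of Theorem 2.2

Let $\lambda=1/|\tilde b|\le\lambda_0$, where $\lambda_0$ is a small constant, and let $v=\lambda\tilde b$. Multiply all residuals and the bandwidth by $\lambda$. The initial residuals become $w_j=\lambda\epsilon_j+x_j^Tv$, and the bandwidth becomes $\eta=\lambda h\asymp n^{-\gamma}$. The pass maximizes $n^{-1}\sum_i\log\hat q_i(\lambda r_i)$, where

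$$\hat q_i(t)=\frac1n\sum_{j\ne i}K_\eta(t-w_j).$$

Write $q=q_v$, let $u$ be a maximizer of $q$, and put $q^*=q(u)$. By C1 and C4, $c\le q^*\le C$. The density of $w_j$ is $\bar q(t)=Eq(t-\lambda\epsilon)\le q^*$. By C4 and (A.5),

$$\sup_{i,t}|\hat q_i(t)-\bar q(t)|\le C\eta^\kappa+C\eta^{-1}(\log n/n)^{1/2}\le n^{-c}. \tag{A.13}$$

All bounds in this proof are uniform in $\lambda$ and $v$. Put $\kappa'=2$ if C5 holds and $\kappa'=\kappa$ otherwise.

*Step 1: a competitor.* We evaluate the criterion at $b=0$, $a=u/\lambda$. Choose a constant $t_0>0$ such that $q\ge3q^*/4$ on $[u-2t_0,u+2t_0]$. For small $\lambda_0\le t_0$, we have $\bar q\ge q^*/2$ on $[u-t_0,u+t_0]$. There are three kinds of index.

(i) Suppose $\lambda|\epsilon_i|\le t_0$. Then (A.13), with C4 or C5, gives

$$\log\{q^*/\hat q_i(u+\lambda\epsilon_i)\}\le C\lambda^{\kappa'}(1+\epsilon_i^2)+Cn^{-c}.$$

(ii) Suppose $\lambda|\epsilon_i|>t_0$ and $f(\epsilon_i)\ge n^{-1/2}$. Since $|\epsilon_i|\preceq1$, we have $\eta\le\lambda$. Put $f_i=\min_{|e-\epsilon_i|\le1}f(e)$. For $|t-u-\lambda\epsilon_i|\le\eta$,

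$$\bar q(t)\ge\int_{|e-\epsilon_i|\le1}q(t-\lambda e)f(e)\,de\ge cf_i .$$

By (A.1), $f_i\ge n^{-1/2-o(1)}$, so (A.5) gives $\hat q_i(u+\lambda\epsilon_i)\ge cf_i$. Therefore

$$\log\{q^*/\hat q_i(u+\lambda\epsilon_i)\}\le C(1+\epsilon_i^2)\le C\lambda^2(1+\epsilon_i^4).$$

(iii) By (A.7), the number of remaining indices is $\preceq n^{1/2}$. Each contributes $\preceq\eta^{-2}$, because all the points involved are $\preceq1$. Their share of the average is at most $n^{-c}$.

The maximum of the criterion is thus at least $\log q^*-C(\lambda^{\kappa'}+n^{-c})$. Put $U_i=\lambda z_i^T\hat\theta$. Using $\log t\le t-1$ and (A.13) at the maximizer, we obtain

$$\frac1n\sum_i\{q^*-\bar q(U_i+\lambda\epsilon_i)\}\le C(\lambda^{\kappa'}+n^{-c}). \tag{A.14}$$

By C4, this implies

$$\frac1n\sum_i\{q^*-q(U_i)\}\le C(\lambda^\kappa+n^{-c}). \tag{A.15}$$

*Step 2: part (a).* Let $W(b)$ be the length of the smallest interval supporting $x^Tb$. This is a norm on $\mathbb R^p$. The Hölder density $q$ vanishes at the ends of its support. Hence $\{q\ge q^*/2\}$ has diameter at most $(1-4c_1)W(v)$, for a constant $0<c_1<1/4$. By (A.15), the fraction of the $U_i$ outside this set is at most $C(\lambda^\kappa+n^{-c})$.

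For $b\ne0$, consider the two end pieces of the supporting interval of $x^Tb$, each of relative length $c_1$ and without its inner endpoint. Their probabilities are positive and lower semicontinuous in the direction of $b$, so they are bounded below by a constant. By (A.5), for small $\lambda_0$ and $\hat b\ne0$, each end piece for $\hat b$ contains an observation with $q(U_i)\ge q^*/2$. Thus

$$(1-2c_1)W(\hat b)\le(1-4c_1)W(\tilde b).$$

The iterates reach the ball of radius $1/\lambda_0$ within $C\log(2+D)$ passes. Theorem 2.1 then applies.

*Step 3: part (b).* By C5 and the inequality $\min(1,t^2)\le2\min\{1,(t+s)^2\}+2s^2$, (A.14) gives

$$\frac1n\sum_i\min\{1,(U_i-u)^2\}\le C(\lambda^2+n^{-c}).$$

By (A.4) and (A.5), at least half of the indices satisfy $|U_i-u|\ge c\lambda|\hat b|$. For small $\lambda_0$ we conclude that $\lambda^2|\hat b|^2\le C(\lambda^2+n^{-c})$. With new constants, this reads

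$$|\hat b|\le\max(C,\ n^{-c}|\tilde b|).$$

A fixed ball is reached within $C\{1+\log(2+D)/\log n\}$ passes, and Theorem 2.1 applies again.

*Step 4: part (c).* By induction on $k$, it suffices to show that $|\tilde b|\ge n^4$ implies $|\hat b|\ge n^{-4}|\tilde b|$. Suppose instead that $\lambda\le n^{-4}$ and $\lambda|\hat b|<n^{-4}$. Put $t=\lambda\hat a$. Then $\lambda r_i-t\preceq n^{-4}$ for every $i$, and $q(t)\ge q^*/2$ by (A.15).

Let $e_i=w_i-t$, so that $|e_i|\le C$. Let $p_i\propto K_\eta(e_i)$ be weights summing to one, and put $\bar e=\sum_ip_ie_i$. By (A.13), $\max_ip_i\le C/(n\eta)$. By (A.5), at least $cn\eta$ of the $e_i$ lie in $[\eta,2\eta]$, so $\sum_ip_ie_i^2\ge c\eta^2$. Define

$$s_i=\eta^2(\log\hat q_i)'(t)=\frac{\bar e-p_ie_i}{1-p_i}.$$

Near $t$ we have $|(\log\hat q_i)''|\le C\eta^{-4}\le Cn$. The score equation $\sum_iz_i(\log\hat q_i)'(\lambda r_i)=0$ therefore gives

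$$\sum_is_i=O(1/n),\qquad \sum_ie_is_i=O(1/n). \tag{A.16}$$

Now

$$\sum_is_i=\bar e\Big(\sum_i\frac1{1-p_i}-1\Big)-\sum_i\frac{p_i^2e_i}{1-p_i},$$

so the first relation in (A.16) yields $n|\bar e|\le C/(n\eta)$. It follows that

$$\sum_ie_is_i\le Cn|\bar e|-\sum_ip_ie_i^2\le\frac C{n\eta}-c\eta^2 .$$

Since $n\eta^3\to\infty$, this contradicts the second relation in (A.16). □

### A.5 Proof of Theorem 2.3

The limit law follows from (A.10) and the central limit theorem.

Let $\ell=\log g_{b_*}$. Integration by parts gives $M''_{b_*}(u_*)=E\{\ell'(\epsilon+u_*)\psi(\epsilon)\}$. By the Cauchy–Schwarz inequality, $V\ge1/\mathcal I$. Equality requires $g_{b_*}(\cdot+u_*)$ to be proportional to a power of $f$, and (A.2) forces that power to be one. Then $g_{b_*}$ is a translate of $f$, and comparing variances gives $b_*=0$. The case $b_*=0$ is covered by Lemma A.3.

If $\epsilon$ and $x$ have log-concave densities, then $g_{b_*}$ is log-concave. So $\ell''\le0$, and $\ell''$ is not identically zero. Since $f>0$, we have $M''_{b_*}<0$ everywhere. □

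### A.6 Proof of Theorem 2.4

Take $b_*=0$ in Lemma A.3 and set $\mu(h)=-u(0,h)$. By (A.11) and (A.12), $\sup_{k\ge0}|\beta^{(k)}-\beta_0|=o_p(n^{-1/4})$. Consequently, uniformly over the passes, $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$ and $h-h_n=o_p(n^{-1/2})$.

Since $Ex=0$, Taylor's formula and (A.2) give

$$|g^{(j)}_{\tilde b,h}-g^{(j)}_{0,h}|\le|\tilde b|^2\Lambda f\qquad(j=0,1).$$

Thus $|M'_{\tilde b,h}-M'_{0,h}|\le C|\tilde b|^2$ near zero, where $M''_{\tilde b,h}$ is bounded away from zero. Hence

$$|u(\tilde b,h)-u(0,h_n)|\le C(|\tilde b|^2+|h-h_n|).$$

By (A.11), $\alpha^{(k+1)}-\alpha^{(k)}=-\hat a=\mu(h_n)+o_p(n^{-1/2})$ uniformly in $k$. Summing over the passes proves the first assertion.

By (A.1) and (A.2), $\log(g_{0,h}/f)=h^2f''/(2f)+O(h^3\Lambda)$. Integrating by parts twice,

$$M'_{0,h}(0)=-\int f'\log\frac{g_{0,h}}f=-\frac{h^2}2\int\frac{f'f''}f+O(h^3)=\frac{h^2}4E\psi(\epsilon)^3+O(h^3).$$

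Since $M''_{0,h}(u)=-\mathcal I+O(h+|u|)$, the expansion of $\mu$ follows. If $f$ is symmetric, then $M_{0,h}$ is even and $u(0,h)=0$. □

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10:647–671.

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

Carroll, R. J., Welsh, A. H. (1988). A note on asymmetry and robustness in linear regression. *Amer. Statist.* 42:285–287.

Cheng, G. (2013). How many iterations are sufficient for efficient semiparametric estimation? *Scand. J. Statist.* 40:592–618.

Csiszár, I., Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. 1:205–237.

Dominitz, J., Sherman, R. P. (2005). Some convergence theory for iterative estimation procedures with an application to semiparametric estimation. *Econometric Theory* 21:838–863.

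Feng, O. Y., Kao, Y.-C., Xu, M., Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Robinson, P. M. (1988). The stochastic difference between econometric statistics. *Econometrica* 56:531–548.

Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.* 21:1486–1521.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3:267–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wolsztynski, E., Thierry, E., Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing* 85:937–949.

Yao, W., Zhao, Z. (2013). Kernel density-based linear regression estimate. *Commun. Statist. Theory Methods* 42:4499–4512.

Yuan, A., De Gooijer, J. G. (2007). Semiparametric regression with kernel error model. *Scand. J. Statist.* 34:841–869.
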